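\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\grad}{\nabla}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title{Backpropagation Through Adaptive Stepsizes\\ Can Diverge at Every Hyperparameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypergradients in bilevel learning are computed either from the implicit function theorem or by backpropagation through the lower-level solver. Ehrhardt and Roberts showed that, for gradient descent and heavy ball with fixed parameters, inexact backpropagation is a special case of the implicit function theorem approach. We show that this connection extends to gradient descent with adaptive stepsizes if they are treated as constants, but can fail completely if the stepsize rule is differentiated.
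On a two-dimensional least-squares problem with sufficiently large condition number, gradient descent with the Polyak stepsize, capped at $\tau/L$ for any fixed $\tau>2$, converges linearly while the derivatives of its iterates diverge exponentially at every hyperparameter value. Without the cap, and for one explicit condition number close to $10.53$, they grow exponentially along a subsequence at all but countably many values.
We also prove exponential growth along a subsequence for safeguarded Barzilai--Borwein methods without line search, with cycle length at least three or, for suitably placed safeguards, one. That result holds in any dimension and for nonquadratic problems, provided the Hessian is close to a projection and varies slowly, and the method is suitably initialized.
\end{abstract}

\section{Introduction}
We study the computation of gradients for the bilevel problem
\begin{subequations}\label{eq:bilevel}
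\begin{align}
 &\min_{\theta} F(\theta):=f(x^*(\theta)), \\
 \text{s.t.}\quad & x^*(\theta):=\argmin_{x\in\R^d} g(x,\theta), \label{eq:lower}
\end{align}
\end{subequations}
where $f$ is smooth and $g$ is smooth and strongly convex in $x$. A single hyperparameter $\theta\in\R$, such as a regularization weight, is enough for our purposes. In practice $x^*(\theta)$ is replaced by the $K$th iterate $x^{(K)}(\theta)$ of a solver. The hypergradient $F'(\theta)$ is then estimated either by evaluating the formula from the implicit function theorem (IFT) at $x^{(K)}$, or by applying automatic differentiation (AD), also called backpropagation, to the solver.

Ehrhardt and Roberts \cite{ER} proved that the error of the IFT approach is controlled by the accuracy of its two subproblems, whichever solvers are used. They also proved that an inexact form of AD is an instance of the IFT approach when the solver is gradient descent or heavy ball with fixed parameters. The first result allows any solver, while the second covers only two. We ask how far the second can be extended, and consider the next simplest case: gradient descent with stepsizes computed from the iterates.

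The stepsizes then depend on $\theta$, and AD differentiates them too. The resulting term is multiplied by the lower-level gradient, which tends to zero linearly, so one might expect it to be harmless, at least for almost every $\theta$. Our main results show that it is not:
\begin{itemize}
 \item For the Polyak stepsize with a cap above $2/L$, there are strongly convex quadratics in two variables on which the iterates converge linearly and their derivatives diverge exponentially at \emph{every} $\theta$. Without the cap, the iterates are analytic in $\theta$. For one explicit condition number, their derivatives still grow exponentially along a subsequence at all but countably many $\theta$.
 \item For certain safeguarded Barzilai--Borwein methods, the derivatives grow exponentially along a subsequence under hypotheses on the problem that consist only of inequalities. These allow any dimension and nonquadratic objectives, but require a slowly varying Hessian close to a projection and a suitable initialization.
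\end{itemize}
In all these cases the assumptions of \cite{ER} hold, so the IFT approach with the same iterates and a linearly convergent linear solver gives hypergradients that converge linearly.

\subsection{Existing work}
Convergence of the derivatives of a smooth contractive iteration goes back to \cite{Gilbert,Christianson}, with rates for first-order methods in \cite{MO,Grazzi}. Newton-like and secant methods are treated in \cite{Griewank}, which also studies a simplified recurrence in which the preconditioner is not differentiated. The derivatives may grow for a while before converging \cite{Scieur,MKO}, and momentum can amplify perturbations exponentially over a finite horizon \cite{AK}. These effects are transient, whereas our results concern the limit $K\to\infty$ on a fixed problem.

The closest earlier result is due to Bolte, Pauwels and Vaiter \cite{BPV}. They construct a strongly convex objective with a discontinuous second derivative on which AD through heavy ball fails at one given parameter value. They also prove convergence at almost every parameter under a contraction hypothesis. Our objectives are smooth, and the failure fills whole intervals. We know of no earlier proof that AD through a standard, linearly convergent solver fails on a set of parameters of positive measure.

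The mechanism is chaos in the \emph{direction} of the error. Normalized gradient iterations have been studied since \cite{Akaike}, and their chaotic behavior is discussed in \cite{PWZ}. Positive Lyapunov exponents for fast gradient methods were observed numerically in \cite{DA}, and chaos is a recognized cause of exploding gradients \cite{Metz}. Here we must prove that the expansion of the direction outweighs the decay of the error, and that it does so along every orbit, or all but countably many. We use two classical ideas: the linear recurrence for the two-dimensional Barzilai--Borwein method \cite{BB}, and a singular change of metric of the kind used for the logistic map \cite{UvN}.

\subsection{Contributions}
We first observe that the equivalence in \cite{ER} extends to arbitrary stepsizes when they are treated as constants (Theorem~\ref{thm:detached}). This is elementary, and it identifies the derivative of the stepsize as the only source of the failure in our quadratic examples.

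We then prove the two results for the Polyak stepsize (Theorems~\ref{thm:capped} and~\ref{thm:polyak}). They show that no bound on the AD error that tends to zero with the lower-level error can hold, even with constants that depend on $\theta$. They also affect the practice of replacing \eqref{eq:lower} by $K$ iterations of a solver. With the capped stepsize, the resulting objective converges locally uniformly to $F$, but has exponentially many local minimizers in every compact interval on which $F$ has no stationary point (Corollary~\ref{cor:minima}).

Lastly, we show that the failure is not tied to two dimensions or to quadratics (Theorem~\ref{thm:bb}). It occurs on whole intervals of regularization weights for subsampled reconstruction with any sufficiently smooth, strongly convex regularizer, from suitable starting points (Corollary~\ref{cor:imaging}).

Section~\ref{sec:background} recalls the hypergradient methods and stepsize rules, and Section~\ref{sec:detached} treats stepsizes as constants. The Polyak stepsize is analyzed in Section~\ref{sec:polyak}, and Barzilai--Borwein stepsizes in Section~\ref{sec:bb}.

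\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The gradient of $g$ in $x$ is $\grad g$, and
\[
 A(x):=\partial_{xx}g(x,\theta)\in\R^{d\times d},\qquad B(x):=\partial_\theta\grad g(x,\theta)\in\R^d .
\]
The argument $\theta$ is usually omitted. A dot denotes the total derivative with respect to $\theta$. We set $\clip(t;a,b):=\min\{\max\{t,a\},b\}$.

\section{Background}\label{sec:background}
All problems below satisfy the following assumption, which contains those of \cite{ER}.

\begin{assumption}\label{ass:smooth}
The function $g$ is three times continuously differentiable, and $\mu I\preceq A(x)\preceq LI$ for all $x$, with $\mu>0$. The maps $A$ and $B$ are Lipschitz continuous in $x$ with constants $L_A$ and $L_B$, and $\grad f$ is Lipschitz continuous.
\end{assumption}

\subsection{Implicit function theorem approach}
The hypergradient is $h^*=-B(x^*)^TA(x^*)^{-1}\grad f(x^*)$. We use the following form of the a priori bound in \cite{ER}.

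\begin{theorem}[\cite{ER}]\label{thm:ER}
Suppose Assumption~\ref{ass:smooth} holds. There is a constant $C$, depending only on $f$, $g$ and $\theta$, such that if $\|\tilde x-x^*\|\le\varepsilon$ and $\|A(\tilde x)\tilde q-\grad f(\tilde x)\|\le\delta$, then
\[
 |-B(\tilde x)^T\tilde q-h^*|\le C(\varepsilon+\delta+\varepsilon^2+\varepsilon\delta).
\]
\end{theorem}

\subsection{Automatic differentiation}
Consider gradient descent from a point $x^{(0)}$ that does not depend on $\theta$,
\begin{equation}\label{eq:gd}
 x^{(k+1)}=x^{(k)}-\alpha_kp_k,\qquad p_k:=\grad g(x^{(k)}).
\end{equation}
Forward and reverse mode AD both return $h^{(K)}:=\grad f(x^{(K)})^T\dot x^{(K)}$, where $\dot x^{(0)}=0$ and
\begin{equation}\label{eq:ad}
 \dot x^{(k+1)}=\big(I-\alpha_kA(x^{(k)})\big)\dot x^{(k)}-\alpha_kB(x^{(k)})-\dot\alpha_kp_k .
\end{equation}
If a stepsize rule contains a minimum or a maximum, AD differentiates the branch that is active at the given $\theta$. At a tie we allow either branch, and our results hold for every such choice. Dots always refer to the smooth functions obtained by fixing the branches. When no tie occurs, they are ordinary derivatives.

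\subsection{Adaptive stepsizes}
The Polyak stepsize \cite{Polyak}, with a cap as in \cite{Loizou}, is
\begin{equation}\label{eq:polyak}
 \alpha_k=\min\left\{\frac{g(x^{(k)})-\min_xg(x)}{\|p_k\|^2},\ \frac{\tau}{L}\right\}.
\end{equation}
The original rule is the case $\tau=\infty$.

The safeguarded cyclic Barzilai--Borwein (BB) stepsize with cycle length $m$ is
\begin{equation}\label{eq:bb}
 \alpha_k=\begin{cases}
 \clip\left(\dfrac{\|x^{(k)}-x^{(k-1)}\|^2}{(x^{(k)}-x^{(k-1)})^T(p_k-p_{k-1})};\ \amin,\amax\right) & \text{if $m$ divides $k$},\\[3mm]
 \alpha_{k-1} & \text{otherwise},
 \end{cases}
\end{equation}
for $k\ge1$. The case $m=1$ is the method of \cite{BB} with the safeguard of \cite{BMR}, and the cyclic version is studied in \cite{DHSZ}. We always take $\alpha_0=\amax$ and use no line search.

\section{Stepsizes treated as constants}\label{sec:detached}
Inexact AD \cite{MO} evaluates $A$ and $B$ in \eqref{eq:ad} at the final iterate $x^{(K)}$. Let $\hat h^{(K)}$ be the estimate obtained by doing this and also deleting the term $\dot\alpha_kp_k$. For constant stepsizes, the first part of the next theorem is proved in \cite{ER}.

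\begin{theorem}\label{thm:detached}
Suppose Assumption~\ref{ass:smooth} holds. For any stepsizes, $\hat h^{(K)}=-B(x^{(K)})^Tq^{(K)}$, where $q^{(0)}=0$ and
\[
 q^{(k+1)}=q^{(k)}-\alpha_k\big(A(x^{(K)})q^{(k)}-\grad f(x^{(K)})\big).
\]
If also $g$ is quadratic in $x$, the vector $x^{(0)}-x^*$ has a nonzero component in each eigenspace of $A$, and $x^{(K)}\to x^*$, then $|\hat h^{(K)}-h^*|=\bigO(\|x^{(K)}-x^*\|)$.
\end{theorem}
\begin{proof}
Evaluate $A$, $B$ and $\grad f$ at $x^{(K)}$, and let $\Pi:=\prod_{k<K}(I-\alpha_kA)$. The modified recurrence \eqref{eq:ad} ends at $-A^{-1}(I-\Pi)B$, and $q^{(K)}=A^{-1}(I-\Pi)\grad f$. The first claim follows because $A^{-1}(I-\Pi)$ is symmetric.

For quadratic $g$ we have $x^{(K)}-x^*=\Pi(x^{(0)}-x^*)$, so the hypothesis gives $\|\Pi\|=\bigO(\|x^{(K)}-x^*\|)$. Since $Aq^{(K)}-\grad f=-\Pi\grad f$, the second claim follows from Theorem~\ref{thm:ER}.
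\end{proof}

\section{Divergence for the Polyak stepsize}\label{sec:polyak}
For $\kappa>1$, consider the problem
\begin{equation}\label{eq:example}
 g(x,\theta)=\tfrac12x_1^2+\tfrac\kappa2(x_2-\theta)^2,\qquad f(x)=\ell(x_2),\qquad x^{(0)}=(1,0),
\end{equation}
where $\ell:\R\to\R$ is any loss with Lipschitz derivative. Here $\mu=1$, $L=\kappa$, $\min_xg=0$ and $x^*=(0,\theta)$, so that
\[
 h^*=\ell'(\theta),\qquad h^{(K)}=\ell'(x^{(K)}_2)\,\dot x^{(K)}_2 .
\]
The matrices $A$ and $B$ are constant, so evaluating them at the final iterate changes nothing. By Theorem~\ref{thm:detached} and Lemma~\ref{lem:basic} below, $\hat h^{(K)}\to h^*$ linearly for every $\theta\ne0$. Keeping the term $\dot\alpha_kp_k$ destroys this.

\begin{theorem}[Capped stepsize]\label{thm:capped}
Let $2<\tau<\infty$ and $1<\sigma<2(1-1/\tau)$. For all sufficiently large $\kappa$, the method \eqref{eq:gd}, \eqref{eq:polyak} applied to \eqref{eq:example} converges linearly, and
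\[
 |\dot x_2^{(K)}-\dot x_2^*|\ge\frac{\sigma^K}{2(1+\kappa\theta^2)}\qquad\text{for all $\theta\in\R$ and $K\ge0$}.
\]
In particular, $|h^{(K)}|\to\infty$ exponentially at every $\theta$ with $h^*\ne0$.
\end{theorem}

For the logistic loss, for example, the hypergradients diverge at every real $\theta$.

\begin{corollary}[Spurious local minimizers]\label{cor:minima}
In the setting of Theorem~\ref{thm:capped}, let $F_K(\theta):=f(x^{(K)}(\theta))$, and let $\Theta$ be a compact interval on which $F'$ does not vanish. Then $F_K\to F$ uniformly on $\Theta$. However, there is a constant $C$ such that, for all large $K$, every subinterval of $\Theta$ of length $C\sigma^{-K}$ contains a local minimizer of $F_K$ in its interior.
\end{corollary}

The nonsmoothness of the cap is not needed for divergence. Let $\kappa_*\in(10.5,10.6)$ be the real root of $\kappa^3-11\kappa^2+5\kappa-1$.

\begin{theorem}[Original stepsize]\label{thm:polyak}
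Let $\tau=\infty$ and $\kappa=\kappa_*$. Then the iterates of \eqref{eq:gd}, \eqref{eq:polyak} on \eqref{eq:example} are analytic functions of $\theta\in\R$ and converge linearly. For all $\theta$ outside a countable set,
\[
 \limsup_{K\to\infty}\ (6/5)^{-K}\,|\dot x_2^{(K)}|=\infty .
\]
At each such $\theta$ with $h^*\ne0$, the same holds with $h^{(K)}$ in place of $\dot x_2^{(K)}$.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:capped} and~\ref{thm:polyak}}
Write $e^{(k)}:=x^{(k)}-x^*$, $r_k:=\sqrt\kappa\,e^{(k)}_2/e^{(k)}_1$ and $w_k:=r_k^2$. Thus $e^{(0)}_1=1$ and $r_0=-\sqrt\kappa\,\theta$.

\begin{lemma}\label{lem:basic}
Let $2<\tau\le\infty$. For all $k$ we have $e_1^{(k)}>0$,
\begin{equation}\label{eq:alpha}
 \alpha_k=\min\left\{\frac{1+w_k}{2(1+\kappa w_k)},\frac\tau\kappa\right\},\qquad\text{and}\qquad
 \|e^{(k+1)}\|^2\le\Big(1-\frac3{4\kappa}\Big)\|e^{(k)}\|^2 .
\end{equation}
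\end{lemma}
\begin{proof}
Let $e=e^{(k)}$ with $e_1>0$. The quotient in \eqref{eq:polyak} is $e^TAe/(2\|Ae\|^2)$, which gives the formula for $\alpha_k$. Hence $1/(2\kappa)\le\alpha_k\le1/2$, and $e_1^{(k+1)}=(1-\alpha_k)e_1>0$. Since $\alpha_k\|Ae\|^2\le\frac12e^TAe$, we also get $\|e-\alpha_kAe\|^2\le\|e\|^2-\frac32\alpha_ke^TAe$, which proves the last claim.
\end{proof}

The idea behind Theorem~\ref{thm:capped} is that, as $\kappa\to\infty$, a Polyak step doubles the angle $\arctan r_k$.

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
Let $\epsilon:=1/\kappa$, $s_k:=\kappa\alpha_k$ and $\varphi_k:=\arctan r_k$. By \eqref{eq:alpha},
\[
 s_k=\min\left\{\frac1{2(\sin^2\varphi_k+\epsilon\cos^2\varphi_k)},\ \tau\right\},
\]
and $\varphi_{k+1}$ is, modulo $\pi$, the angle of the vector
\begin{equation}\label{eq:vector}
 \big((1-\epsilon s_k)\cos\varphi_k,\ (1-s_k)\sin\varphi_k\big).
\end{equation}
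Let $\epsilon\le1/(4\tau)$. The first branch of the minimum is used only if $\sin^2\varphi_k\ge1/(4\tau)$, and the second only if $\sin^2\varphi_k\le1/(2\tau)$.

We examine both branches at $\epsilon=0$. On the first, \eqref{eq:vector} equals $(\sin2\varphi_k,-\cos2\varphi_k)/(2\sin\varphi_k)$, so $d\varphi_{k+1}/d\varphi_k=2$. On the second,
\[
 \left|\frac{d\varphi_{k+1}}{d\varphi_k}\right|=\frac{\tau-1}{1+\tau(\tau-2)\sin^2\varphi_k}\ge2\Big(1-\frac1\tau\Big).
\]
On each branch, \eqref{eq:vector} is smooth in $(\epsilon,\varphi_k)$ and is nonzero at $\epsilon=0$ on the relevant compact set of angles. Fix $\sigma_1$ with $\sigma<\sigma_1<2(1-1/\tau)$. For all small $\epsilon$ we conclude that
\[
 |\dot\varphi_{k+1}|\ge\sigma_1|\dot\varphi_k|\qquad\text{and}\qquad|\dot s_k|\le C_\tau|\dot\varphi_k|,
\]
where $C_\tau$ depends only on $\tau$.

Now $e_1^{(K)}=\prod_{k<K}(1-\epsilon s_k)\ge(1-\epsilon\tau)^K$, and for small $\epsilon$,
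\[
 \left|\frac{\dot e_1^{(K)}}{e_1^{(K)}}\right|\le2\epsilon\sum_{k<K}|\dot s_k|\le\frac{2\epsilon C_\tau}{\sigma_1-1}|\dot\varphi_K|\le|\dot\varphi_K| .
\]
Differentiating $\sqrt\kappa\,e_2^{(K)}=e_1^{(K)}\tan\varphi_K$ therefore gives
\[
 \sqrt\kappa\,|\dot e_2^{(K)}|\ge e_1^{(K)}(1+r_K^2-|r_K|)|\dot\varphi_K|\ge\tfrac12\big((1-\epsilon\tau)\sigma_1\big)^K|\dot\varphi_0| .
\]
Finally, $|\dot\varphi_0|=\sqrt\kappa/(1+\kappa\theta^2)$, and $(1-\epsilon\tau)\sigma_1\ge\sigma$ for small $\epsilon$. The claim for $h^{(K)}$ follows because $\ell'(x_2^{(K)})\to h^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minima}]
Uniform convergence follows from Lemma~\ref{lem:basic}. On each sequence of branches that occurs, $r_k$ is a nonconstant rational function of $\theta$, since $\dot\varphi_k\neq0$. So only finitely many $\theta$ give a tie in the first $K$ steps, and $F_K$ is continuous and piecewise $C^1$ with derivative $h^{(K)}$. By Theorem~\ref{thm:capped}, there is $c>0$ such that $|h^{(K)}|\ge c\sigma^K$ on $\Theta$ for all large $K$. The total variation of $F_K$ on a closed interval $J\subseteq\Theta$ is thus at least $c\sigma^K|J|$.

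If $F_K$ has no local minimizer in the interior of $J$, then it is monotone on each side of a maximizer over $J$. Its total variation on $J$ is then at most $4\max_\Theta|F_K|$, which is bounded in $K$. Hence $|J|=\bigO(\sigma^{-K})$.
\end{proof}

Without the cap, the map $r_k\mapsto r_{k+1}$ has critical points, so it does not expand angles. The value $\kappa_*$ is chosen so that the critical points reach a repelling fixed point in two steps. The map is then expanding in a singular metric. Put
\[
 \nu:=2\kappa-1,\qquad\bar w:=1-2/\kappa,\qquad\omega(r):=|r|(\bar w-r^2).
\]
For $\tau=\infty$, formula \eqref{eq:alpha} gives
\begin{equation}\label{eq:psi}
 1-\alpha_k=\frac{1+\nu w_k}{2(1+\kappa w_k)},\qquad r_{k+1}=\psi(r_k),\qquad\psi(r):=\frac{\kappa r(r^2-\bar w)}{1+\nu r^2}.
\end{equation}
Using $3+\nu\bar w=\nu-\bar w$ and writing $w=r^2$, we find
\begin{equation}\label{eq:dpsi}
 \psi'(r)=\frac{\kappa(1+w)(\nu w-\bar w)}{(1+\nu w)^2}.
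\end{equation}

\begin{lemma}\label{lem:metric}
Let $\tau=\infty$ and $\kappa=\kappa_*$. If $w_k=\bar w/\nu$ then $r_{k+2}=0$. If $0<w_k<\bar w$ and $w_k\ne\bar w/\nu$, then $0<w_{k+1}<\bar w$, and
\[
 Y_{k+1}\ge1.445\,Y_k,\qquad\text{where}\quad Y_k:=\frac{(e_1^{(k)}\dot r_k)^2}{\omega(r_k)}.
\]
\end{lemma}
\begin{proof}
We have $\kappa^2(\kappa-2)^2-\nu^3=(\kappa-1)(\kappa^3-11\kappa^2+5\kappa-1)=0$, so $\kappa^2\bar w=\kappa(\kappa-2)=\nu^{3/2}$. At $w=\bar w/\nu$, the identity $1+\bar w=(\nu-1)/\kappa$ gives $\psi(r)^2=\kappa^4\bar w^3/\nu^3=\bar w$. This proves the first claim.

By \eqref{eq:dpsi}, it also shows that the cubic $\bar w(1+\nu w)^2-\kappa^2w(w-\bar w)^2$ has a double root at $\bar w/\nu$. The product of its roots is $\bar w/\kappa^2$, so its third root is $\nu^2/(\kappa^2\bar w)=\sqrt\nu$. Therefore
\begin{equation}\label{eq:factor}
 \bar w-\psi(r)^2=\frac{\kappa^2(\nu w-\bar w)^2(\sqrt\nu-w)}{\nu^2(1+\nu w)^2}.
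\end{equation}
Since $\sqrt\nu>1>\bar w$, the bounds on $w_{k+1}$ follow from \eqref{eq:psi} and \eqref{eq:factor}.

Combining \eqref{eq:psi}--\eqref{eq:factor}, the factor $(\nu w-\bar w)^2$ cancels, and $Y_{k+1}=G(w_k)Y_k$ with
\[
 G(w)=\frac{\kappa-2}4\cdot\frac{(1+w)^2(1+\nu w)}{(1+\kappa w)^2(1-w/\sqrt\nu)} .
\]
For $0\le w\le1$ and $10.5<\kappa<10.6$ we have
\begin{align*}
 (1+w)^2(1+\nu w)&\ge1+22w+41w^2+20w^3,\\
 (1+\kappa w)^2(1-w/\sqrt\nu)\le(1+10.6w)^2(1-0.22w)&\le1+21w+108w^2-24w^3 .
\end{align*}
The first right-hand side minus $0.68$ times the second is $0.32+w(7.72-32.44w+36.32w^2)$. This is positive, because the quadratic has negative discriminant. Hence $G(w)\ge2.125\cdot0.68=1.445$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyak}]
Analyticity and linear convergence follow from Lemma~\ref{lem:basic}. Each $r_k$ is a nonconstant rational function of $\theta$, so the set of $\theta$ for which some $r_k$ vanishes is countable. Fix $\theta$ outside this set. By \eqref{eq:psi} and Lemma~\ref{lem:metric}, no $w_k$ equals $0$, $\bar w$ or $\bar w/\nu$. By \eqref{eq:dpsi}, $\dot r_k\ne0$ for all $k$.

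If $w_k>\bar w$ then $|r_{k+1}|\le(\kappa/\nu)|r_k|$, and $\kappa/\nu<1$. So $w_k$ eventually enters $(0,\bar w)$. Lemma~\ref{lem:metric} shows that it stays there, and that $(6/5)^{-k}\sqrt{Y_k}\to\infty$.

Next, $\omega(r_k)$ does not tend to zero. Otherwise $r_k$ would approach the set $\{0,\pm\sqrt{\bar w}\}$, on which $\psi$ vanishes, and so $r_k\to0$. That is impossible, because $r_k\ne0$ and $|\psi'(0)|=\kappa-2>1$. Along some subsequence, $\omega(r_k)$ and hence $w_k$ are therefore bounded away from zero.

Differentiating $e_2^{(k+1)}=(1-\kappa\alpha_k)e_2^{(k)}$ and using \eqref{eq:alpha}, we obtain
\[
 \big|\dot e_2^{(k+1)}-(1-\kappa\alpha_k)\dot e_2^{(k)}\big|=\kappa\,|\dot\alpha_ke_2^{(k)}|=\frac{\sqrt\kappa(\kappa-1)w_k}{(1+\kappa w_k)^2}\sqrt{\omega(r_k)Y_k}.
\]
Along the subsequence, $\max\{|\dot e_2^{(k)}|,|\dot e_2^{(k+1)}|\}$ is thus at least a positive multiple of $\sqrt{Y_k}$. Since $\dot x_2^{(k)}=1+\dot e_2^{(k)}$ and $\ell'(x_2^{(k)})\to h^*$, both claims follow.
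\end{proof}

\section{Divergence for Barzilai--Borwein stepsizes}\label{sec:bb}
We now allow any dimension and nonquadratic $g$. We scale $g$ so that $L$ is close to one, and consider two versions of \eqref{eq:bb}.

\begin{assumption}\label{ass:method}
We have $2<\amax<\infty$, and one of the following holds:
\begin{enumerate}
 \item[(a)] $m\ge3$ and $0\le\amin\le1$;
 \item[(b)] $m=1$ and $(\amax-1)^{-2}<\amin-1<(\amax-1)^{-5/3}$.
\end{enumerate}
\end{assumption}

\begin{remark}
In case (a) the lower safeguard plays no role. In case (b) both safeguards are used, and the condition restricts the scale of the problem rather than the safeguards. Indeed, let $0<\amin<\amax<\infty$ be arbitrary. Applying \eqref{eq:bb} to $\lambda g$ is the same as applying it to $g$ with safeguards $\lambda\amin$ and $\lambda\amax$. As $\lambda$ increases from $\max\{1/\amin,2/\amax\}$ to $2/\amin$, the ratio $-\log(\lambda\amin-1)/\log(\lambda\amax-1)$ passes continuously from $\infty$ to $0$. So (b) holds for an open interval of scales $\lambda$.
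\end{remark}

The next assumption has two parameters, $M\ge1$ and $\eta>0$. It says that the Hessian is close to a projection and varies slowly, and that $\theta$ affects the direction of the initial gradient $p_0$.

\begin{assumption}\label{ass:problem}
There is an orthogonal projection $P$, with complement $Q:=I-P$, such that at the given $\theta$,
\begin{equation}\label{eq:small}
 \sup_x\|A(x)-P\|\le\eta,\qquad L_B\le\eta,\qquad L_A\|p_0\|(1+L_B/\mu)\le\eta\mu .
\end{equation}
Moreover, $Pp_0$ and $Qp_0$ are nonzero, and with $u_0:=\log(\|Pp_0\|/\|Qp_0\|)$,
\begin{equation}\label{eq:start}
 |u_0|\le M,\qquad|\dot u_0|\ge1/M,\qquad\|B(x^{(0)})\|\le M\|p_0\| .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:bb}
Suppose Assumption~\ref{ass:method} holds, and let $M\ge1$. There are $\eta_0>0$ and $\sigma>1$, depending only on $m$, $\amin$, $\amax$ and $M$, with the following property. If Assumptions~\ref{ass:smooth} and~\ref{ass:problem} hold with $\eta\le\eta_0$, then the iterates of \eqref{eq:gd}, \eqref{eq:bb} with $\alpha_0=\amax$ satisfy
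\[
 \|x^{(K)}-x^*\|=\bigO\big((1-\mu/2)^K\big)\qquad\text{and}\qquad\limsup_{K\to\infty}\sigma^{-K}\|\dot x^{(K)}\|=\infty .
\]
Furthermore, there is a unit vector $v$ such that $\limsup_K\sigma^{-K}|h^{(K)}|=\infty$ for every loss $f$ with $v^T\grad f(x^*)\ne0$.
\end{theorem}

For the supervised loss $f(x)=\|x-x^\dagger\|^2$, the last condition excludes only one hyperplane of targets $x^\dagger$ at each $\theta$.

\subsection{Proof of Theorem~\ref{thm:bb}}
Define $u_k:=\log(\|Pp_k\|/\|Qp_k\|)$, and write $\alpha_k=1+e^{-2c_k}$. If the Hessian were exactly $P$, a step would multiply $Pp_k$ by $-e^{-2c_k}$ and leave $Qp_k$ unchanged. The next quotient in \eqref{eq:bb} would be $\|p_k\|^2/\|Pp_k\|^2=1+e^{-2u_k}$. In these variables the method is therefore close to a piecewise linear recurrence, which we study first.

Let $a:=\frac12\log(\amax-1)>0$. Let $b:=\infty$ in case (a), and $b:=-\frac12\log(\amin-1)$ in case (b), where then $5/3<b/a<2$. A \emph{$\delta$-orbit} is a sequence $(u_k,c_k)$ with $c_0=-a$ and
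\begin{equation}\label{eq:model}
 u_{k+1}=u_k-2c_k+\epsilon_k,\qquad
 c_{k+1}=\begin{cases}\clip(u_k+\epsilon_k';-a,b)&\text{if $m$ divides $k+1$},\\ c_k&\text{otherwise},\end{cases}
\end{equation}
where $|\epsilon_k|,|\epsilon_k'|\le\delta$. We call the first case an \emph{update}. An update is \emph{free} or \emph{clipped} according to the branch taken, and either label is allowed at a tie. The linearization of step $k$ is
\[
 G_k(y,z):=\begin{cases}(y-2z,\ y)&\text{for a free update},\\ (y-2z,\ 0)&\text{for a clipped update},\\ (y-2z,\ z)&\text{if there is no update}.\end{cases}
\]

\begin{lemma}\label{lem:model}
Suppose Assumption~\ref{ass:method} holds, and let $M\ge1$. There are $\delta,V,N>0$ and compact intervals $J',J$ with $0\in J'\subset\operatorname{int}J$, such that every $\delta$-orbit with $|u_0|\le M$ has the following properties.
\begin{enumerate}
 \item[(i)] $|u_k|,|c_k|\le V$ for all $k$.
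 \item[(ii)] There are times $m-1=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le N$, such that $G_{k_{j+1}-1}\cdots G_{k_j}$ maps each $(1,t)$ with $t\in J$ to a vector $\rho\,(1,t')$ with $|\rho|\ge3/2$ and $t'\in J'$.
\end{enumerate}
\end{lemma}
\begin{proof}
After dividing all variables by $a$ and enlarging $M$, we may assume $a=1$ and $M\ge6$.

\emph{Case (a).} Let $z_j:=u_{jm-1}$ for $j\ge1$, and $\gamma_j:=c_{jm}$ for $j\ge0$. Then $\gamma_0=-1$, and for $j\ge1$,
\[
 \gamma_j=\max\{z_j+\epsilon'_{jm-1},-1\},\qquad z_{j+1}=z_j-2\gamma_{j-1}-2(m-1)\gamma_j+\bigO(m\delta).
\]
Since $z-2(m-1)\max\{z,-1\}\le2m-3$ for all $z$, we have $z_{j+1}\le2m$ for small $\delta$. As $z_1$ is bounded too, the numbers $\gamma_j$ and $z_{j+1}-z_j$ are uniformly bounded. A free update has $z_j\ge-1-\delta$, and a clipped update has $z_j\le-1+\delta$. If $\gamma_{j-1}=\gamma_j=-1$, then $z_{j+1}\ge z_j+1$. Hence $z_j$ is bounded below, and runs of clipped updates have bounded length. This proves (i).

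From time $jm-1$ to time $(j+1)m-1$, the linearization maps $(1,t)$ to
\[
 (3-2m-2t,\ 1)\quad\text{if the update is free},\qquad(1-2t,\ 0)\quad\text{if it is clipped}.
\]
Take $J=[-\frac23,\frac1{20}]$ and $J'=[-\frac35,0]$, and let $t\in J$. A free cycle gives $\rho\le-5/3$ and $t'\in J'$. A clipped cycle gives $\rho\ge9/10$ and $t'=0$, with $\rho=1$ if $t=0$. We obtain (ii) by ending a block after each free cycle.

\emph{Case (b).} Let $\beta:=2-b\in(0,\frac13)$. We first consider exact orbits, with $\delta=0$. Note that if $c_k=-1$, then $u$ increases by $2$ per step, and $c$ stays equal to $-1$, until $u$ first exceeds $-1$.

\emph{Step 1: returns.} We claim that any time with $c_k=-1$ is followed by a time $n$ with
\begin{equation}\label{eq:return}
 u_{n-1}<-1\qquad\text{and}\qquad-6<u_n<-2 .
\end{equation}
We may assume $u_k>-1$. If $u_{k+1}=u_k+2<b$, then $u_k<0$ and $u_{k+2}=2-u_k>b$. So $u$ reaches $[b,\infty)$. It cannot stay there, since it would then decrease by $2b$ per step. Let $j$ be the first later time with $u_j<b$. Then $c_j=b$ and $u_j\ge-b$, so
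\[
 u_{j+1}=u_j-2b<-b,\qquad u_{j+2}=u_j-2b-2\max\{u_j,-1\}\in[-3b,1-2b].
\]
Thus \eqref{eq:return} holds for $n=j+2$.

\emph{Step 2: two consecutive free updates.} After a time with $c_n=-1$ and $u_n<-1$, the orbit rises in steps of $2$ to a value $s\in(-1,1]$, which we call an \emph{entry}. The next two values of $u$ are $s+2$ and $2-s$.
\begin{itemize}
 \item If $-\beta\le s\le\beta$, they are followed by $2-s-2b$ and $2-s-4b$. Both are below $-1$, because $3\beta<1$. So the next entry is congruent to $4\beta-s\in[3\beta,5\beta]$ modulo $2$.
 \item If $\beta\le s\le1$, they are followed by $2-s-2b$ and $s-2-2b$. Both are below $-1$. So the next entry is congruent to $s+2\beta$ modulo $2$.
\end{itemize}
Since $\max\{5\beta,1+2\beta\}<2-\beta$, some entry is congruent to a number in $(1,2-\beta)$, and so lies in $(-1,-\beta)$. At the time $k$ of this entry,
\begin{equation}\label{eq:pattern}
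 u_{k-1}<-1,\qquad-1<u_k<u_{k+1}<b,\qquad u_{k+2}>b .
\end{equation}
The argument of Step 1, started at $k$, then gives a time $n\ge k+5$ satisfying \eqref{eq:return}.

\emph{Step 3: expansion.} The inequalities \eqref{eq:return} and \eqref{eq:pattern} are strict, and a finite segment of \eqref{eq:model} depends continuously on $u_0$ and on the errors. By compactness of $[-M,M]$, there are $N$ and $\delta>0$ such that every $\delta$-orbit with $|u_0|\le M$ has times $k\ge1$ and $n$, with $k+5\le n\le N$, for which
\begin{itemize}
 \item the updates producing $c_k,c_{k+1},c_{k+2},c_{k+3}$ are clipped, free, free and clipped;
 \item the update producing $c_n$ is clipped, $c_n=-1$, and $|u_n|<6\le M$.
\end{itemize}
Set $k_1:=n$ and repeat the argument from time $n$. This defines the times $k_j$ and proves (i).

The maps $G_i$ have integer entries and preserve the parity of the first coordinate. Starting from $(1,0)$, we therefore reach $(y,0)$ at time $k$ with $y$ odd. The next three steps are
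\[
 (y,0)\mapsto(y,y)\mapsto(-y,y)\mapsto(-3y,0).
\]
By the same parity argument, at time $n$ we reach $(-3yy',0)$ with $y'$ odd. The matrix $G_{n-1}\cdots G_0$ has second row zero, and its entries are at most $3^N$ in absolute value. So (ii) holds with $J=[-3^{-N},3^{-N}]$ and $J'=\{0\}$.
\end{proof}

From now on the hypotheses of Theorem~\ref{thm:bb} hold, with $\eta$ sufficiently small. The constant $C$ may change from line to line. It depends only on $m$, $\amin$, $\amax$ and $M$, as do the constants in $\bigO(\eta)$ terms. Note that $\mu\le\eta$, because $Q\ne0$. Define
\[
 \xi_k:=\frac{Pp_k}{\|Pp_k\|},\qquad\zeta_k:=\frac{Qp_k}{\|Qp_k\|},\qquad\lambda_k:=\log\|Qp_k\| ,
\]
and measure the derivatives by
\[
 D_k:=1+|\dot\lambda_k|+\|\dot\xi_k\|+\|\dot\zeta_k\|,\qquad T_k:=D_k+|\dot u_k|+|\dot c_k| .
\]

\begin{lemma}\label{lem:reduction}
All these quantities are well defined, and $(u_k,c_k)$ is a $\delta$-orbit for the $\delta$ of Lemma~\ref{lem:model}. Moreover,
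\begin{gather}
 C^{-1}(1-C\eta)^k\|p_0\|\le\|p_k\|\le C(1-\mu/2)^k\|p_0\|,\label{eq:decay}\\
 \|(\dot u_{k+1},\dot c_{k+1})-G_k(\dot u_k,\dot c_k)\|\le C\eta T_k,\qquad D_{k+1}\le D_k+C\eta T_k .\label{eq:tangent}
\end{gather}
\end{lemma}
\begin{proof}
\emph{The orbit.} Let
\[
 \bar A_k:=\int_0^1A\big((1-t)x^{(k)}+tx^{(k+1)}\big)\,dt=P+E_k,\qquad\|E_k\|\le\eta .
\]
Then $p_{k+1}=(I-\alpha_k\bar A_k)p_k$. With $\pi_k:=e^{u_k}\xi_k+\zeta_k$, this reads
\begin{equation}\label{eq:step}
 e^{-\lambda_k}p_{k+1}=-e^{u_k-2c_k}\xi_k+\zeta_k-\alpha_kE_k\pi_k .
\end{equation}
The quotient in \eqref{eq:bb} at step $k+1$ is $\|p_k\|^2/(p_k^T\bar A_kp_k)$, and we define $\epsilon_k'$ by writing it as
\begin{equation}\label{eq:quotient}
 \frac{e^{2u_k}+1}{e^{2u_k}+\pi_k^TE_k\pi_k}=1+e^{-2(u_k+\epsilon_k')} .
\end{equation}
Suppose $|u_k|,|c_k|\le V$, and consider the five quantities
\begin{equation}\label{eq:errors}
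 \epsilon_k:=u_{k+1}-u_k+2c_k,\qquad\epsilon_k',\qquad\lambda_{k+1}-\lambda_k,\qquad\xi_{k+1}+\xi_k,\qquad\zeta_{k+1}-\zeta_k .
\end{equation}
By \eqref{eq:step} and \eqref{eq:quotient}, for small $\eta$ they are smooth functions of $(u_k,c_k,\xi_k,\zeta_k,E_k)$ that vanish when $E_k=0$. They are formed from products, inner products, and norms and scalars that are bounded above and away from zero. So their first and second derivatives are bounded by $C$, independently of the dimension. Each quantity in \eqref{eq:errors} is therefore $\bigO(\eta)$, and its derivative with respect to $\theta$ has norm at most
\begin{equation}\label{eq:derr}
 C\big(\eta T_k+\|\dot E_k\|\big).
\end{equation}
A finite segment of a $\delta$-orbit can be continued with zero errors, so Lemma~\ref{lem:model}(i) applies to it. By induction on $k$, $(u_k,c_k)$ is a $\delta$-orbit and is bounded by $V$.

\emph{Convergence.} We now know that $\|p_k\|\le Ce^{\lambda_k}$ and $|\lambda_{k+1}-\lambda_k|\le C\eta$, which gives the lower bound in \eqref{eq:decay}. The spectrum of $\bar A_k$ lies in $[\mu,\eta]\cup[1-\eta,1+\eta]$. Let $Q_k$ be the spectral projection for the first interval. Writing $Q_k$ as an integral of the resolvent over the circle of radius $1/2$ gives
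\[
 \|Q_k-Q\|\le C\eta,\qquad\|Q_{k+1}-Q_k\|\le C\|\bar A_{k+1}-\bar A_k\|\le CL_A\|p_k\| .
\]
Hence $y_k:=\|Q_kp_k\|$ satisfies $\|p_k\|\le Cy_k$. Since $1<\alpha_k\le\amax<1/\eta$, we also get
\[
 y_{k+1}\le\|Q_kp_{k+1}\|+CL_A\|p_k\|\|p_{k+1}\|\le(1-\mu)y_k+CL_Ay_k^2 .
\]
By \eqref{eq:small}, $L_Ay_0\le\eta\mu$. Induction now gives $y_{k+1}\le(1-\mu/2)y_k$, which proves the upper bound in \eqref{eq:decay}.

\emph{Derivatives.} Strong convexity and \eqref{eq:decay} give $\|x^{(k)}-x^{(0)}\|\le C\|p_0\|/\mu$. By \eqref{eq:start},
\begin{equation}\label{eq:Bbound}
 \|B(x^{(k)})\|\le C\|p_0\|(1+L_B/\mu).
\end{equation}
We have $\|\dot p_k\|\le CT_k\|p_k\|\le CT_k\|p_0\|$ and $|\dot\alpha_k|\le CT_k$. Together with
\[
 \dot p_k=A(x^{(k)})\dot x^{(k)}+B(x^{(k)}),\qquad\dot x^{(k+1)}=\dot x^{(k)}-\dot\alpha_kp_k-\alpha_k\dot p_k ,
\]
this bounds both $\|\dot x^{(k)}\|$ and $\|\dot x^{(k+1)}\|$ by $CT_k\|p_0\|(1+L_B/\mu)/\mu$. The partial derivative of $A$ in $\theta$ is the Jacobian of $B$ in $x$, so its norm is at most $L_B$. By \eqref{eq:small},
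\[
 \|\dot E_k\|\le L_B+L_A\max\{\|\dot x^{(k)}\|,\|\dot x^{(k+1)}\|\}\le C\eta T_k .
\]
Inserting this in \eqref{eq:derr}, and differentiating \eqref{eq:model} on the branch taken, proves \eqref{eq:tangent}.
\end{proof}

It remains to show that the expansion in Lemma~\ref{lem:model} survives the errors in \eqref{eq:tangent}.

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
The convergence rate follows from \eqref{eq:decay} and $\|x^{(K)}-x^*\|\le\|p_K\|/\mu$.

Since $\dot p_0=B(x^{(0)})$ and $\dot c_0=0$, \eqref{eq:start} gives $T_0\le C$. The stepsize is constant up to time $k_0=m-1$. So \eqref{eq:tangent} gives $\dot c_{k_0}=0$, $|\dot u_{k_0}|\ge1/(2M)$ and $D_{k_0}\le C_1|\dot u_{k_0}|$, where $C_1\ge1$ is a constant that we now fix. We show by induction that
\begin{equation}\label{eq:cone}
 \dot c_{k_j}/\dot u_{k_j}\in J,\qquad D_{k_j}\le C_1|\dot u_{k_j}|,\qquad|\dot u_{k_j}|\ge\frac{(5/4)^j}{2M}.
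\end{equation}
Assume \eqref{eq:cone} for some $j$, and write $U:=|\dot u_{k_j}|$. The next block has at most $N$ steps, so \eqref{eq:tangent} gives $T_k\le CU$ throughout it. Hence
\[
 (\dot u_{k_{j+1}},\dot c_{k_{j+1}})=G_{k_{j+1}-1}\cdots G_{k_j}(\dot u_{k_j},\dot c_{k_j})+\bigO(\eta)U,\qquad D_{k_{j+1}}\le(C_1+C\eta)U .
\]
By Lemma~\ref{lem:model}(ii), $|\dot u_{k_{j+1}}|\ge(3/2-C\eta)U$, and $\dot c_{k_{j+1}}/\dot u_{k_{j+1}}$ is within $C\eta$ of $J'$. For $\eta$ small, independently of $j$, this proves \eqref{eq:cone} for $j+1$.

The definition of $u_k$ and the bound $|u_k|\le V$ give $|\dot u_k|\le C\|\dot p_k\|/\|p_k\|$. Since $k_j\le m+jN$, \eqref{eq:decay} and \eqref{eq:cone} yield
\[
 \|\dot p_{k_j}\|\ge C^{-1}\big((5/4)^{1/N}(1-C\eta)\big)^{k_j}\|p_0\| .
\]
Let $\sigma:=(5/4)^{1/(2N)}$. For small $\eta$ we get $\sigma^{-k_j}\|\dot p_{k_j}\|\to\infty$. Now $\dot p_k=A(x^{(k)})\dot x^{(k)}+B(x^{(k)})$, where $\|A(x^{(k)})\|\le2$ and $B(x^{(k)})$ is bounded by \eqref{eq:Bbound}. So $\sigma^{-k_j}\|\dot x^{(k_j)}\|\to\infty$ as well.

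Finally, pass to a subsequence of the $k_j$ along which $\dot x^{(k)}/\|\dot x^{(k)}\|$ converges to a unit vector $v$. Along it, $h^{(k)}/\|\dot x^{(k)}\|\to v^T\grad f(x^*)$, which proves the last claim.
\end{proof}

\subsection{Learning a regularization weight}
We now specialize Theorem~\ref{thm:bb} to a standard problem in bilevel learning,
\begin{equation}\label{eq:imaging}
 g(x,\theta)=\tfrac12\|Sx-y\|^2+e^\theta R(x).
\end{equation}
Here $S$ has orthonormal rows, as in inpainting or subsampled Fourier measurements. The regularizer $R\in C^3$ is strongly convex, with bounded and Lipschitz continuous Hessian. Let $P:=S^TS$ and $Q:=I-P$.

\begin{corollary}\label{cor:imaging}
Suppose Assumption~\ref{ass:method} holds. Let $\bar x$ satisfy $S\bar x=y$ and $Q\grad R(\bar x)\ne0$, and let $z$ be a unit vector with $Pz=z$ and $z^T\grad R(\bar x)\ge0$. For every $W>0$ and all sufficiently small $t>0$, the conclusions of Theorem~\ref{thm:bb} hold for \eqref{eq:imaging} with $x^{(0)}=\bar x+tz$, at every $\theta\in[\log t-W,\log t+W]$.
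\end{corollary}
\begin{proof}
Write $e^\theta=st$, with $s\in[e^{-W},e^W]$. Then
\[
 p_0=t\big(z+s\grad R(x^{(0)})\big),\qquad B(x^{(0)})=\dot p_0=p_0-tz,\qquad\dot u_0=-\frac{t\,z^Tp_0}{\|Pp_0\|^2}.
\]
As $t\to0$, the vector $p_0/t$ tends to $z+s\grad R(\bar x)$, uniformly in $s$. This limit is bounded, its inner product with $z$ is at least $1$, and its image under $Q$ is bounded away from zero. So \eqref{eq:start} holds with one value of $M$ for all $s$ and all small $t$.

The constants $\mu$, $L_A$, $L_B$ and $\sup_x\|A(x)-P\|$ are fixed multiples of $e^\theta$, and $\|p_0\|=\bigO(t)$. Hence \eqref{eq:small} holds with $\eta=\bigO(t)$.
\end{proof}

\section{Conclusion}
The equivalence between inexact AD and the implicit function theorem extends to adaptive stepsizes that are treated as constants. Once the stepsize rule is differentiated, linear convergence of the solver on a smooth, strongly convex problem does not guarantee that the hypergradients converge, or even stay bounded, at a single hyperparameter value. The freedom in \cite{ER} to use any lower-level solver is therefore a real advantage of the implicit function theorem approach over backpropagation.

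Two questions remain open. For the uncapped Polyak stepsize we have treated only the condition number $\kappa_*$, and we have not shown that divergence occurs for a set of condition numbers of positive measure. For Barzilai--Borwein methods our proof needs the safeguards and two clusters of eigenvalues, so it does not cover the unsafeguarded method or general spectra.

\end{document}
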